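# A GAUSSIAN EQUIVALENT FOR KERNELIZED SAMPLE COVARIANCE MATRICES WITH GENERAL POPULATION COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the matrix $f(\hat C)$ obtained by applying a function $f$ entry-wise to the sample covariance of $n$ Gaussian vectors of dimension $p=O(n)$. The population covariance is any well-conditioned matrix, with no sparsity or low-rank structure. The function may vary at the noise scale $n^{-1/2}$ and may jump, as in hard thresholding. We construct an explicit asymptotic equivalent that matches every eigenvalue of $f(\hat C)$, and its spectral projections in deterministic directions, at a polynomial rate. The nonlinearity acts as an independent Gaussian noise colored by the Hadamard powers of the population correlation matrix. As an application, we obtain the phase transition of kernel-based sparse PCA for several spikes with unequal entries.

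## 1 INTRODUCTION

When the dimension $p$ is comparable to the sample size $n$, the leading eigenvectors of the sample covariance $\hat C$ are inconsistent for those of the population covariance $\Sigma$ (Paul, 2007). If the latter are sparse, one remedy is to denoise $\hat C$ entry by entry and diagonalize $F=f(\hat C)$.

Seddik, Tamaazousti & Couillet (2019) analyzed this method through an asymptotic equivalent. For a fixed $C^3$ function $f$, a bounded spiked covariance and $p\asymp n$, their main theorem gives
$$F=f(\Sigma)+f'(\Sigma)\odot(\hat C-\Sigma)+\tfrac12f''(\Sigma)\odot(\hat C-\Sigma)^{\odot2}+O_{\mathbb P}(n^{-1/2})\tag{1}$$
in operator norm. However, a spike with about $\sqrt n$ nonzero coordinates produces entries of the same size as the noise. It calls for a kernel $f(t)=g(\sqrt n\,t)/\sqrt n$. For such kernels all Taylor terms have the same order and (1) breaks down.

In this paper we find the equivalent in that regime for every well-conditioned $\Sigma$. Hermite coefficients replace the derivatives in (1). The component of degree $m\ge2$ becomes an independent Gaussian matrix, whose covariance is determined by the $m$-th Hadamard power of the correlation matrix.

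Section 2 discusses earlier work and Section 3 collects tools. Section 4 states the results, Section 5 gives examples and Section 6 concludes. Full proofs are in Appendix A.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the operator, Frobenius, nuclear and entry-wise maximum norms. The largest Euclidean norms of a row and of a column of $M$ are $\operatorname{row}(M)$ and $\operatorname{col}(M)$, and $\|M\|_{rc}$ is their maximum. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\odot$ for the Hadamard product, $\mathring Z=Z-\mathbb EZ$ and $D_x=\operatorname{diag}(x)$. Throughout, $\xi\sim\mathcal N(0,1)$ and $h_m$ are the orthonormal Hermite polynomials. A GOE matrix is centered Gaussian with $\mathbb EG_{ij}G_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/n$. Constants in $\lesssim$ depend only on the fixed parameters in the assumptions.

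## 2 RELATED WORK

Three lines of work are relevant. The first treats fixed smooth kernels by Taylor expansion (El Karoui, 2010; Seddik et al., 2019).

The second treats kernels at the noise scale when $\Sigma=I$. Cheng & Singer (2013) introduced the Hermite decomposition and found the limiting spectral law. Fan & Montanari (2019) proved convergence of the norm for odd kernels and discovered a rank-two term caused by $h_2$. They noted that a general $\Sigma$ requires a different model, since the vectors whose inner products are taken are then dependent. Speicher & Wendel (2024) obtained limiting laws for polynomial kernels applied to orthogonally invariant ensembles. That class contains $\hat C$ only when $\Sigma$ is scalar.

The third line concerns spiked models. Deshpande & Montanari (2016) proved recovery guarantees for soft thresholding. The closest result to ours is that of Feldman, Misiakiewicz & Romanov (2024). They give an equivalent and the exact phase transition for $\Sigma=I+\omega uu^\top$, where $u$ has order $\sqrt n$ nonzero entries of equal magnitude and the kernel is continuous. Our theorem needs no such structure on $\Sigma$ and allows jumps. Their kernels may grow faster than ours, and for polynomial kernels they obtain sharper rates and entry-wise eigenvector bounds.

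Our proof borrows several ideas. Interpolation through the Gaussian covariance identity belongs to the Malliavin–Stein method (Nourdin & Peccati, 2012). Comparing whole spectra by interpolation follows Bandeira, Boedihardjo & van Handel (2023) and Brailovskaya & van Handel (2024). Multilinear approximation of Hermite polynomials appears in Fan & Montanari (2019), and decoupling of kernel matrices in Kaushik, Romberg & Muthukumar (2025). The main new ingredient is Lemma 6, which replaces leave-one-out arguments when the rows are dependent.

## 3 PRELIMINARIES

### 3.1 CONCENTRATION OF MEASURE RESULTS

**Definition 1** (Domination). *For deterministic $a\geq 0$, we write $Z\prec a$ if, for all $q\ge1$ and $\gamma>0$, we have $\|Z\|_{L^q}\le n^\gamma a$ for large $n$, uniformly in all indices and auxiliary parameters.*

This implies $|Z|\le n^\gamma a$ outside an event of probability smaller than any power of $1/n$. The relation is stable under products, expectations and maxima of polynomially many variables.

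**Definition 2** (Spectral Equivalence). *For random symmetric matrices, we write $H\approx_\delta H'$ if, uniformly over $\tau\in\mathbb R$ and deterministic unit vectors $u,v$,*
$$\max_i|\lambda_i(H)-\lambda_i(H')|\prec\delta,\qquad u^\top(e^{\mathrm i\tau H}-e^{\mathrm i\tau H'})v\prec|\tau|\delta.\tag{2}$$

The first condition says that $\|H-OH'O^\top\|\prec\delta$ for some random orthogonal $O$. For $\phi(x)=\int\hat\phi(\tau)e^{\mathrm i\tau x}d\tau$, the second gives $u^\top(\phi(H)-\phi(H'))v\prec\delta\int|\tau\hat\phi|$. It therefore controls the overlaps of isolated eigenvectors. The relation follows from $\|H-H'\|\prec\delta$, precisions add along a chain, and scaling both matrices scales $\delta$.

For a matrix-valued function $Z$ of a standard Gaussian vector, let $\operatorname{Lip}(Z)$ be the (random) norm of its differential, with values measured in Frobenius norm.

**Proposition 1** (Matrix Poincaré Inequality). *Let $M$ be a real matrix of size $O(n)$ whose entries are Sobolev functions of a standard Gaussian vector. Put*
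$$v(M)^2=\sup_{\|x\|=1}\sum_l\|\nabla x^\top Me_l\|^2+\sup_{\|z\|=1}\sum_i\|\nabla e_i^\top Mz\|^2.$$
*If $v(M)\prec a$, then $\|\mathring M\|\prec a$. In particular, suppose $\operatorname{Lip}(Z)\prec\ell$, $\operatorname{Lip}(Z')\prec\ell'$ and $V$ is deterministic. Then:*

*(a) $\langle\mathring Z,V\rangle\prec\ell\|V\|_F$ and $\|\mathring Z\|\prec\sqrt n\,\ell$.*

*(b) If $\|Z\|_{rc}\prec r$ and $\|Z'\|_{rc}\prec r'$, then $\|Z\odot Z'-\mathbb E[Z\odot Z']\|\prec\ell r'+\ell'r$.*

*(c) $\|\mathbb E[\mathring ZV\mathring Z']\|\prec\ell\ell'\|V\|_*$.*

*Proof.* The inequality of Pisier (1986) gives $\mathbb E\|\mathring M\|^q\le(\pi/2)^q\,\mathbb E\|\sum_a\xi_a\partial_aM\|^q$, with fresh independent Gaussians $\xi_a$. By the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991), the conditional $L^q$ norm of this series is at most $C\sqrt{q+\log n}\,v(M)$. Parts (a) and (b) follow by the chain rule. Part (c) follows from (a) and the singular value decomposition of $V$. ∎

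**Proposition 2** (Independent Columns; Chen, Gittens & Tropp, 2012, Theorem A.1). *If $M$ has independent columns $m_j\in\mathbb R^p$ and $q\ge2$, then*
$$\big\|\|M\|\big\|_{L^q}\le\Big\|\sum_j\mathbb Em_jm_j^\top\Big\|^{1/2}+C\sqrt{q+\log p}\,\big\|\max_j\|m_j\|\big\|_{L^q}.$$

### 3.2 HADAMARD PRODUCTS AND ADMISSIBLE KERNELS

We repeatedly use Schur's bound
$$\|Q\odot(BB')\|\le\|Q\|\operatorname{row}(B)\operatorname{col}(B').\tag{3}$$
It gives $\|R^{\odot m}\|\le\|R\|$ for a correlation matrix $R$ and $m\geq1$. By Cauchy–Schwarz, the rows and columns of $Q\odot V$ have $\ell_1$ norm at most $\|Q\|\|V\|$. A common bound on the $\ell_1$ norms of rows and columns also bounds the operator norm.

**Proposition 3.** *Let $z_i$ be jointly Gaussian vectors with $\operatorname{Cov}(z_i,z_j)=\sigma_i\sigma_jR_{ij}I$, where $R$ is a correlation matrix. Then $\operatorname{Var}\sum_i\varphi_i(z_i)\le\|R\|\sum_i\operatorname{Var}\varphi_i(z_i)$.*

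*Proof.* Expand in Hermite polynomials. Each multi-index of degree $m\ge1$ contributes a quadratic form in $R^{\odot m}$. ∎

**Definition 3** (Admissible Kernel). *A function $f$, possibly depending on $n$, is $\kappa$-admissible if its total variation on every closed interval of length $n^{-1/2}$ is at most $\kappa n^{-1/2}$.*

Every $\kappa$-Lipschitz function is $\kappa$-admissible. This covers soft thresholding, and the kernel $t(1-e^{-at^2})$ of Seddik et al. with $\kappa=2$ for all $a>0$. Hard thresholding at level $\tau/\sqrt n$ is $(1+2\tau)$-admissible.

Suppose $g$ has variation at most $1$ on unit intervals, so that $|g(x)-g(x')|\le1+|x-x'|$. For $\varepsilon\le1$, let $g^\varepsilon$ be its convolution with a fixed smooth density rescaled to $[-\varepsilon/2,\varepsilon/2]$, and let $r=g-g^\varepsilon$. Then
$$|(g^\varepsilon)^{(m)}|\lesssim\varepsilon^{-m}\ \ (m=1,2,3),\qquad|r|\le1,\qquad\int_x^{x+1}|r|\lesssim\varepsilon.\tag{4}$$
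Summing over unit intervals gives, for all $\mu\in\mathbb R$ and $\sigma>0$,
$$\mathbb E\big[|r(\mu+\sigma\xi)|(1+\xi^2)\big]\lesssim\varepsilon(1+\sigma^{-1}).\tag{5}$$

## 4 MAIN RESULTS

We first give the general equivalent and then specialize it to sparse PCA.

### 4.1 GENERAL SETTING AND MAIN RESULTS

Let $Y=\Sigma^{1/2}X$, where $X\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and let $\hat C=YY^\top/n$.

**Assumptions:** For a constant $\Lambda\ge1$,

**A1** $p\le\Lambda n$;  **A2** $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$;  **A3** $f$ is $\kappa$-admissible.

Define
$$d_i=\sqrt{\Sigma_{ii}},\qquad R_{ij}=\frac{\Sigma_{ij}}{d_id_j},\qquad R_m=R^{\odot m},\qquad \Delta_{ij}=\frac{\hat C_{ij}-\Sigma_{ij}}{d_id_j},$$
and let $D$ be the diagonal part of $\Delta$. The matrices of local Hermite coefficients are
$$[A_m]_{ij}=\sqrt n\;\mathbb E\Big[f\Big(\Sigma_{ij}+\frac{d_id_j}{\sqrt n}\xi\Big)h_m(\xi)\Big],\qquad m\ge0.\tag{6}$$

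**Theorem 1** (Asymptotic Equivalent). *Assume **A1**–**A3**. Let $G_2,G_3,\dots$ be independent GOE matrices, independent of $X$. Set $F=f(\hat C)$ and*
$$\tilde F=\frac{A_0}{\sqrt n}+A_1\odot\Delta+\frac{DA_2+A_2D}{\sqrt{2n}}+\sum_{m\ge2}A_m\odot\big(R_m^{1/2}G_mR_m^{1/2}\big).\tag{7}$$
*Then, uniformly over deterministic symmetric matrices $H$,*
$$H+F\ \approx_{\kappa n^{-1/56}}\ H+\tilde F.$$

The series converges in $L^2$ by Parseval's identity. The theorem matches all $p$ eigenvalues, so it covers edges, gaps and outliers. The norm $\|F-\tilde F\|$ itself is not small in general, because the last term of (7) is independent of the data and of order one.

*Sketch of Proof of Theorem 1.* After smoothing $f$, write $F=\mathbb EF+L+N$, where $L$ is the second Wiener chaos. The terms $\mathbb EF$ and $L$ give the first three terms of (7). The residual $N$ has nearly the covariance of the last term, $W$. We interpolate between $N$ and $W$ while keeping $L$. Integration by parts produces a random linear map, evaluated at a matrix that depends on the same data. Lemma 6 shows that both may be replaced by their expectations, in operator norm. Smoothed eigenvalue counts therefore change by only a small fraction of the number of nearby eigenvalues. This prevents any eigenvalue from moving far. ∎

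Under a weak sparsity condition, the coefficients become scalars.

**Corollary 1.** *Let $f(t)=g(\sqrt nt)/\sqrt n$, where $g$ is fixed and has uniformly bounded variation on unit intervals. Put $a_m=\mathbb E[g(\xi)h_m(\xi)]$. Assume **A1**, **A2** and, for some fixed $\delta>0$ and all $i$,*
$$|\Sigma_{ii}-1|+\sum_j\min(\Sigma_{ij}^2,1/n)\lesssim n^{-\delta}.$$
*Then Theorem 1 holds at precision $n^{-1/56}+n^{-\delta/6}$ with*
$$\tilde F=\frac{A_0}{\sqrt n}+a_1\Delta+\frac{a_2}{\sqrt{2n}}(D\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top D)+\sum_{m\ge2}a_mR_m^{1/2}G_mR_m^{1/2}.\tag{8}$$

The displayed condition holds for every correlation matrix with at most $n^{1-\delta}$ nonzero entries per row.

### 4.2 SPECIAL CASE: SPARSE PCA

Let $p/n\to c\in(0,\infty)$ and $\Sigma=I+P$, where $P=\sum_l\omega_lu_lu_l^\top$ has a fixed number of terms. The $\omega_l\ge0$ are bounded, and the unit vectors $u_l$ satisfy $\|u_l\|_\infty\le n^{-\delta}$ for some fixed $\delta>0$. Their supports may overlap and their entries are otherwise arbitrary.

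Take $f$ as in Corollary 1 with $g$ odd. Put $a=a_1$ and $b=\sum_{m\ge2}a_m^2$, and assume $a\ge0$ and $a+b>0$. The law of Cheng & Singer (2013) has Stieltjes transform $s=s(z)$ solving
$$-\frac1s=z+a-\frac a{1+acs}+bcs.\tag{9}$$
Let $\lambda_+$ be its upper edge and let $\bar f(t)=\mathbb Ef(t+\xi/\sqrt n)$. For $z>\lambda_+$, define
$$T=\bar f(P)-aP,\qquad M(z)=T+\frac a{1+acs(z)}P+\frac1{s(z)}I,\tag{10}$$
where $\bar f$ acts entry-wise. Since $s'\ge s^2$, we have $M'(z)\preceq-I$. Set
$$z_i=\inf\{z>\lambda_+:\lambda_i(M(z))\le0\},\qquad z_0=\infty.$$

**Theorem 2** (Phase Transition). *Let $F_0$ be $f(\hat C)$ with its diagonal set to zero, and let $\hat u_i$ be its unit eigenvectors. For each fixed $i$, $\lambda_i(F_0)-z_i\to0$ in probability.*

*Suppose also that $z_i$ stays bounded away from $z_{i-1}$ and $z_{i+1}$, and let $w$ be a unit vector in $\ker M(z_i)$. Then, for deterministic unit vectors $u$,*
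$$(u^\top\hat u_i)^2-\frac{(u^\top w)^2}{|w^\top M'(z_i)w|}\to0\quad\text{in probability.}$$

*Proof.* See Section A.6. ∎

## 5 EXAMPLES

**Fixed kernels.** Suppose $f$ is fixed with three bounded derivatives. Then $\sum_{m\ge2}[A_m]_{ij}^2\lesssim1/n$, so the last two terms of (7) have norm $\prec n^{-1/2}$ by Lemma 1. Up to the same error, what remains is (1) with its quadratic term replaced by its mean. In this regime the direct Taylor bound has the better rate.

If also $f'(0)=f''(0)=0$, then $|F_{ij}-f(\Sigma_{ij})|\lesssim(\Sigma_{ij}^2+\hat C_{ij}^2)|\hat C_{ij}-\Sigma_{ij}|$. Summing along rows gives $\|F-f(\Sigma)\|\prec n^{-1/2}$. Under **A1** and **A2**, this is Theorem 2 of Seddik et al. without its sparsity hypothesis.

**Correlated noise.** Let $\Sigma$ consist of $2\times2$ correlation blocks with off-diagonal entry $\rho\in(0,1)$. Let $p/n\to c$, and let $g$ be odd with $a_1=0$ and $b>0$. On the span of the vectors $e_{2l-1}+e_{2l}$, the last term of (8) is a GOE matrix of dimension $p/2$ multiplied by $(\sum_ma_m^2(1+\rho^m)^2)^{1/2}$. Hence
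$$\lambda_1(F-A_0/\sqrt n)\ge\Big(2c\sum_ma_m^2(1+\rho^m)^2\Big)^{1/2}-o_{\mathbb P}(1).$$
For $\rho$ near $1$, this exceeds the white-noise edge $2\sqrt{cb}$. The Hadamard powers therefore cannot be dropped.

**Spikes with unequal entries.** For $P=\omega uu^\top$,
$$T=\sum_{m\ge3}\frac{a_m\omega^mn^{(m-1)/2}}{\sqrt{m!}}\,u^{\odot m}(u^{\odot m})^\top.$$
If the nonzero entries of $u$ have equal magnitude, then $T=\tau uu^\top$ for a scalar $\tau$. The outlier equation becomes $ac\tau s^2+(\tau+a\omega+ac)s+1=0$, as in Feldman et al. (2024). Otherwise $T$ generally has higher rank, and $w$ describes how the kernel distorts the principal component.

## 6 CONCLUSION

At the noise scale, an entry-wise function of a Gaussian sample covariance behaves spectrally like an affine function of $\hat C$ plus an independent colored Gaussian matrix. This holds for all well-conditioned covariances and yields explicit outliers and overlaps in sparse PCA. We have not optimized the exponent $1/56$, and we do not treat non-Gaussian data.

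## A PROOFS

### A.1 PRELIMINARIES

**Setting:** Divide the $i$-th row of $Y$ by $d_i$, put $g_{ij}(x)=\sqrt nf(d_id_jx/\sqrt n)$, and divide these kernels by $(\Lambda+1)\kappa$. In Sections A.1–A.5 we may thus assume that $Y=R^{1/2}X$, that the spectrum of $R$ lies in $[\Lambda^{-2},\Lambda^2]$, and that
$$F_{ij}=n^{-1/2}g_{ij}(\sqrt n\hat C_{ij}),\qquad[A_m]_{ij}=\mathbb E[g_{ij}(\sqrt nR_{ij}+\xi)h_m(\xi)].$$
Here $g_{ij}=g_{ji}$ has variation at most $1$ on unit intervals.

Let $y_i$ be the rows of $Y$. Since $\|X\|\prec\sqrt n$, we have $\|\hat C\|\prec1$ and $\operatorname{Lip}(\hat C)\prec n^{-1/2}$. Put $\varrho_{ij}=R_{ij}^2+1/n$, so that $\sum_j\varrho_{ij}\lesssim1$.

For any sequence $\mathbf A=(A_m)_{m\ge1}$ of deterministic symmetric matrices, let $L(\mathbf A)$ be the sum of the two middle terms of (7), and let $W(\mathbf A)$ be the last term. Both are linear in $\mathbf A$. Set
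$$|\mathbf A|^2=\max_i\frac1n\sum_j\sum_{m\ge1}[A_m]_{ij}^2.$$

**Lemma 1.** *We have $\|L(\mathbf A)\|+\|W(\mathbf A)\|\prec|\mathbf A|$ and $\|\mathbb EW(\mathbf A)^2\|\lesssim|\mathbf A|^2$.*

*Proof.* Proposition 1(b) bounds $A_1\odot\Delta$. Also $\|DA_2\|\le\|D\|\|A_2\|_F\prec\sqrt n|\mathbf A|$. Since $\|R_m\|\le\|R\|$,
$$\operatorname{Var}\langle W(\mathbf A),V\rangle\lesssim\frac1n\sum_m\|A_m\odot V\|_F^2.\tag{11}$$
Taking $V=xe_l^\top$ and summing over $l$ bounds both $\|\mathbb EW^2\|$ and $v(W)^2$. Proposition 1 completes the proof. ∎

**Lemma 2.** *For $i\ne j$ there is a number $c_{ij}$ such that*
$$\big\|\mathbb E[\sqrt nF_{ij}\mid y_j]-[A_0]_{ij}-c_{ij}\Delta_{jj}\big\|_{L^2}\lesssim\varrho_{ij}.$$
*Moreover, $\|\mathbb EF-A_0/\sqrt n\|\lesssim n^{-1/2}$.*

*Proof.* We can write, with $\xi$ independent of $y_j$,
$$\sqrt n\hat C_{ij}=\sqrt nR_{ij}\hat C_{jj}+\big((1-R_{ij}^2)\hat C_{jj}\big)^{1/2}\xi,\tag{12}$$
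where $1-R_{ij}^2\ge\Lambda^{-2}$. Let $\psi(\mu,\sigma)=\mathbb Eg_{ij}(\mu+\sigma\xi)$. Its first and second derivatives are bounded, uniformly in $\mu$, for $\sigma$ in a compact subset of $(0,\infty)$. To see this, differentiate the Gaussian density and subtract the constant $g_{ij}(\mu)$.

On $\{|\Delta_{jj}|\le1/2\}$, a first-order expansion in $\Delta_{jj}$ has remainder $O((nR_{ij}^2+1)\Delta_{jj}^2)$, whose $L^2$ norm is $O(\varrho_{ij})$. The constant term is $\psi(\sqrt nR_{ij},(1-R_{ij}^2)^{1/2})=[A_0]_{ij}+O(R_{ij}^2)$. The complementary event has exponentially small probability, and on it the error is $O(\sqrt n(1+|\Delta_{jj}|))$. This proves the first claim.

For the second, take expectations and sum along rows. The diagonal entries contribute $O(n^{-1/2})$. ∎

### A.2 REMOVING THE ROUGH PART OF THE KERNEL

**Lemma 3.** *Let $1/n\le\varepsilon\le1$ and $r_{ij}=g_{ij}-g_{ij}^\varepsilon$. The matrix $M_{ij}=n^{-1/2}r_{ij}(\sqrt n\hat C_{ij})\mathbb 1_{i\ne j}$ satisfies $\|\mathring M\|\prec\sqrt\varepsilon$.*

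*Proof.* The matrix $M$ is four times the average of its zero-padded blocks $M_{J\times J^c}$ over all $J\subseteq[p]$. It therefore suffices to treat one block.

Write $Y=Y^0+Z/\Lambda$, where $Z$ is standard Gaussian and $Y^0$ is an independent Gaussian matrix with column covariance $R-\Lambda^{-2}I$. Put $\sigma_i=\|y_i\|/(\Lambda\sqrt n)$, so that $\sigma_i+\sigma_i^{-1}\prec1$.

Given $Y^0$ and the $j$-th row of $Z$, the variables $\sqrt n\hat C_{ij}$, $i\ne j$, are independent Gaussians of variance $\sigma_j^2$. By (5) and Bernstein's inequality, $\|Me_j\|^2\prec\varepsilon$.

Now let $\mathcal F$ be generated by $Y^0$ and the rows of $Z$ in $J$. Given $\mathcal F$, the columns of the block are independent. For $j\notin J$, the vector $(\sqrt n\hat C_{ij})_{i\in J}$ is Gaussian with covariance $\hat C_{J\times J}/\Lambda^2$, whose correlation matrix has norm $\prec1$. By Proposition 3 and (5), each column has conditional covariance of norm $\prec\varepsilon/n$. Proposition 2, applied to the conditionally centered columns, gives
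$$\|M_{J\times J^c}-\mathbb E[M_{J\times J^c}\mid\mathcal F]\|\prec\sqrt\varepsilon.$$

The conditional mean has entries $n^{-1/2}\psi_{ij}(\langle y_i,y_j^0\rangle/\sqrt n,\sigma_i)$, where $\psi_{ij}(\mu,\sigma)=\mathbb Er_{ij}(\mu+\sigma\xi)$. By (5), $|\nabla\psi_{ij}|\lesssim\varepsilon(1+\sigma^{-2})$. Both matrices of arguments have $\operatorname{Lip}\prec1$. The conditional mean thus has $\operatorname{Lip}\prec\varepsilon/\sqrt n$, and by Proposition 1(a) its fluctuation has norm $\prec\varepsilon$. ∎

### A.3 THE LINEAR PART AND THE COVARIANCE OF THE RESIDUAL

**Assumptions for Sections A.3–A.4 and Lemma 7:** $g_{ii}=0$, and the first three derivatives of each $g_{ij}$ are bounded by $1$. We write $W=W(\mathbf A)$.

Since $F$ is even in $X$, we have $\mathring F=L+N$, where $L$ is its second Wiener chaos and $N$ collects the chaoses of order greater than two. The second chaos of a function $\Phi$ of a centered Gaussian vector $y$ is $\frac12\sum_{a,b}\mathbb E[\partial_a\partial_b\Phi](y_ay_b-\mathbb Ey_ay_b)$.

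For $\Phi=F_{ij}$, terms involving two different samples vanish, as one sees by flipping the sign of one sample. Exchangeability of the samples then gives
$$L=\alpha\odot\Delta+D\beta+\beta D,\qquad\alpha_{ij}=\mathbb Eg_{ij}'+\frac{\mathbb E[g_{ij}''\hat C_{ij}]}{\sqrt n},\qquad\beta_{ij}=\frac{\mathbb E[g_{ij}''\hat C_{jj}]}{2\sqrt n},\tag{13}$$
with derivatives evaluated at $\sqrt n\hat C_{ij}$. Exchanging $y_i$ and $y_j$ shows that $\beta$ is symmetric. Also $\|\beta\|_{rc}\lesssim1$ and $\|\beta\|\lesssim\sqrt n$.

**Lemma 4.** $\|L-L(\mathbf A)\|\prec n^{-1/2}$.

*Proof.* Integration by parts gives $[A_1]_{ij}=\mathbb Eg_{ij}'(\sqrt nR_{ij}+\xi)$ and $\sqrt2[A_2]_{ij}=\mathbb Eg_{ij}''(\sqrt nR_{ij}+\xi)$. In (12), $\|\sqrt n\Delta_{ij}-\xi\|_{L^2}^2\lesssim\varrho_{ij}$. Hence the entries of $\alpha-A_1$ and of $\sqrt{2n}\beta-A_2$ are $O(\sqrt{\varrho_{ij}})$. Apply Lemma 1. ∎

**Lemma 5.** *For deterministic $V$, $\|\mathbb E[NVN]-\mathbb E[WVW]\|\lesssim n^{-1/4}\|V\|$.*

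*Proof. Step 1: multilinear approximation.* Fix $i\ne j$. Put
$$\sigma_{ij}^2=1+R_{ij}^2,\qquad\zeta_t=\frac{y_{it}y_{jt}-R_{ij}}{\sigma_{ij}},\qquad S=n^{-1/2}\sum_t\zeta_t.$$
The $\zeta_t$ are independent, centered, of variance one and of bounded fourth moment. Let $b_m=b_m^{ij}$ be the Hermite coefficients of $\tilde g(x)=g_{ij}(\sqrt nR_{ij}+\sigma_{ij}x)-g_{ij}(\sqrt nR_{ij})$. The derivative bounds give $\sum_m(1+m^2)b_m^2\lesssim1$. Define
$$Q=\sum_{m=0}^nb_m\sqrt{m!}\,n^{-m/2}\sum_{t_1<\dots<t_m}\zeta_{t_1}\cdots\zeta_{t_m},\qquad\pi_m=\frac{m!}{n^m}\binom nm.$$
We claim that $\mathbb E(\tilde g(S)-Q)^2\lesssim n^{-1/2}$.

If the $\zeta_t$ were standard Gaussian, $Q$ would be the multilinear projection of $\tilde g(S)$. The error would then be $\sum_m(1-\pi_m)b_m^2\lesssim1/n$, because $1-\pi_m\le m^2/n$.

Replace the variables by Gaussians one at a time. At step $t$, write $Q=Q_0+\zeta_tQ_1$ with $Q_0,Q_1$ independent of $\zeta_t$. By orthogonality, $\mathbb EQ_0^2\lesssim1$ and $\mathbb EQ_1^2\lesssim1/n$. The third derivative of $(\tilde g(S)-Q)^2$ in $\zeta_t$ is
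$$O\big(n^{-3/2}(1+|S|+|Q|)+n^{-1}|Q_1|\big).$$
The first two moments match, so each replacement costs $O(n^{-3/2})$. This proves the claim.

*Step 2: a matrix bound.* Let $\sqrt nN'_{ij}$ be the part of $Q$ with $m\ge2$, and let $N'_{ii}=0$. The term of degree $m$ lies in the chaos of order $2m$. Projecting the estimate of Step 1 shows that $\Omega=N-N'$ satisfies $\mathbb E\Omega_{ij}^2\lesssim n^{-3/2}$.

Conditioning on $y_j$ commutes with chaos projections. Lemma 2 therefore gives $\|\mathbb E[N_{ij}\mid y_j]\|_{L^2}\lesssim\varrho_{ij}/\sqrt n$. The same bound holds for $N'$, since $\mathbb E[\zeta_t\mid y_j]$ has variance $2R_{ij}^2/\sigma_{ij}^2\le1$ and only degrees $m\ge2$ occur.

Given $y_j$, the other rows have a correlation matrix of norm at most $\Lambda^4$. Apply Proposition 3 to the conditional variance and Minkowski's inequality to the conditional mean. For unit $x$, this gives
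$$x^\top\mathbb E[\Omega^2]x=\sum_j\mathbb E\Big(\sum_ix_i\Omega_{ij}\Big)^2\lesssim\sum_{i,j}x_i^2n^{-3/2}+\frac1n\sum_j\Big(\sum_i|x_i|\varrho_{ij}\Big)^2\lesssim n^{-1/2}.$$

*Step 3: the covariance of $N'$.* Put $[\tilde A_m]_{ij}=\sqrt{\pi_m}\,b_m^{ij}\sigma_{ij}^{-m}$ for $m\ge2$, with zero diagonal, and put $\tilde A_1=A_1$. Let $\tilde W=W(\tilde{\mathbf A})$. With $x=R_{ik}R_{jl}$ and $y=R_{il}R_{jk}$,
$$\mathbb EN'_{ij}N'_{kl}-\mathbb E\tilde W_{ij}\tilde W_{kl}=\frac1n\sum_{m\ge2}[\tilde A_m]_{ij}[\tilde A_m]_{kl}\big((x+y)^m-x^m-y^m\big).$$
The last factor equals $m(m-1)\int_0^x\!\int_0^y(u+v)^{m-2}\,dv\,du$. Since $|x|,|y|,|x+y|\le\sigma_{ij}\sigma_{kl}$, the difference is $O(|xy|/n)$. Hence the $(i,l)$ entry of $\mathbb E[N'VN']-\mathbb E[\tilde WV\tilde W]$ is bounded by
$$\frac Cn|R_{il}|\sum_{j,k}|R_{jl}|\,|R_{jk}V_{jk}|\,|R_{ik}|\lesssim\frac{|R_{il}|}n\|V\|.$$
That matrix therefore has Frobenius norm $O(n^{-1/2}\|V\|)$.

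Next, $\sum_{m\ge2}(b_m^{ij}-[A_m]_{ij})^2\le(\sigma_{ij}-1)^2$ and $1-\sqrt{\pi_m}\sigma_{ij}^{-m}\le m(n^{-1/2}+R_{ij}^2)$. Thus $|\tilde{\mathbf A}-\mathbf A|\lesssim n^{-1/2}$, and Lemma 1 gives $\|\mathbb E(\tilde W-W)^2\|\lesssim1/n$. The bounds so far also show that $\mathbb EW^2$, $\mathbb E\tilde W^2$, $\mathbb EN'^2$ and $\mathbb EN^2$ have bounded norm.

For symmetric random matrices, Cauchy–Schwarz gives $\|\mathbb E[MVM']\|\le\|V\|\|\mathbb EM^2\|^{1/2}\|\mathbb EM'^2\|^{1/2}$. Using this to pass from $N$ to $N'$ and from $\tilde W$ to $W$ finishes the proof. ∎

### A.4 THE KEY ESTIMATE

Write $W=\sum_b\xi_bW_b$ as a finite Gaussian series with symmetric coefficients. By (11), $\operatorname{Lip}(W)\lesssim n^{-1/2}$. Let $X'$ be an independent copy of $X$. For $\rho\in[0,1]$ and $\theta\in[0,\pi/2]$, define
$$X^\rho=\rho X+\sqrt{1-\rho^2}X',\qquad K=L+\sin\theta\,N,\qquad\Gamma_\rho[V]=\sum_a(\partial_aN)(X^\rho)\,V\,(\partial_aK)(X),$$
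where $a$ runs over the entries of $X$.

**Lemma 6.** *Let $U$ be a real matrix function of $(X,(\xi_b))$ with $\|U\|\le1$ and $\operatorname{Lip}(U)\prec\ell$, where $\ell\ge n^{-1/2}$. Put $\bar U=\mathbb EU$. Then, uniformly in $\rho$ and $\theta$,*
$$\|\Gamma_\rho[U]-\mathbb E\Gamma_\rho[\bar U]\|\prec\ell.$$

*Proof. Step 1: expansion.* Let $\mathsf M(X)_{ij}=g_{ij}'(\sqrt n\hat C_{ij})-\alpha_{ij}$. By (13),
$$\mathrm dN=\mathsf M(X)\odot\mathrm d\hat C-\beta\,\mathrm dD-\mathrm dD\,\beta,$$
$$\mathrm dK=\big(\alpha+\sin\theta\,\mathsf M(X)\big)\odot\mathrm d\hat C+(1-\sin\theta)(\mathrm dD\,\beta+\beta\,\mathrm dD).$$
Put $\mathsf M=\mathsf M(X^\rho)$ and $\mathsf M'=\alpha+\sin\theta\,\mathsf M(X)$. Both masks have bounded entries and $\operatorname{Lip}\prec1$. The first is nearly centered: $|\mathbb E\mathsf M_{ij}|\le n^{-1/2}\mathbb E|\hat C_{ij}|$. Hence the rows and columns of $\mathbb E\mathsf M$ have bounded $\ell_1$ norm.

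Let $\tilde C=R^{1/2}X^\rho X^\top R^{1/2}/n$, and let $(\mathsf P,\mathsf Q)$ range over the two pairs $(R,\tilde C)$ and $(\tilde C,R)$. Both matrices have norm $\prec1$ and $\operatorname{Lip}\prec n^{-1/2}$. Direct differentiation gives
$$\sum_a(\partial_a\hat C_{ij})(X^\rho)\,(\partial_a\hat C_{kl})(X)=\frac1n\sum_{(\mathsf P,\mathsf Q)}(\mathsf P_{il}\mathsf Q_{jk}+\mathsf P_{ik}\mathsf Q_{jl}).$$
For each pair, the two masked terms therefore contribute $n^{-1}\mathsf P\odot(\mathsf M(\mathsf Q\odot V)\mathsf M')$ and the crossing term
$$\mathcal X[V]_{il}=\frac1n\sum_{j,k}\mathsf M_{ij}\mathsf P_{ik}V_{jk}\mathsf Q_{jl}\mathsf M'_{kl}.$$

Now $\mathrm dD=I\odot\mathrm d\hat C$. When either mask is replaced by $I$, the two contributions coincide after summing over the pairs. Thus $\Gamma_\rho[V]$ is a linear combination, with bounded deterministic coefficients, of the terms $\mathcal X[V]$ and the terms
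$$\Theta\Big[\mathsf P\odot\Big(B\big(\mathsf Q\odot(JVJ')\big)B'\Big)\Big]\Theta',$$
where
$$(\Theta,B,J)\in\{(I,\mathsf M/\sqrt n,I),\ (\beta/\sqrt n,I,I),\ (I/\sqrt n,I,\beta)\},$$
$$(\Theta',B',J')\in\{(I,\mathsf M'/\sqrt n,I),\ (\beta/\sqrt n,I,I),\ (I/\sqrt n,I,\beta)\}.$$
The matrices $\Theta,\Theta'$ are deterministic and of bounded norm, and $B,B',J,J'$ have bounded $\|\cdot\|_{rc}$. By (3), any term using a third option has norm $\prec n^{-1/2}$ when $\|V\|\le1$. We may therefore assume $J=J'=I$.

*Step 2: the crossing term.* For unit $x,z$,
$$|x^\top\mathcal X[V]z|\le\frac1n\|V\|_{\max}\|\mathsf MD_x\mathsf P\|_F\|\mathsf QD_z\mathsf M'\|_F\lesssim\|V\|_{\max}\|\mathsf P\|\|\mathsf Q\|.$$
Since $\|\mathring U\|_{\max}\prec\ell$, we may replace $U$ by $\bar U$.

Put $w_{ijl}=\sum_k\mathsf P_{ik}\bar U_{jk}\mathsf M'_{kl}$, so that $\sum_iw_{ijl}^2\prec1$. The derivatives through $\mathsf M$ and $\mathsf Q$ contribute to $\sum_{i,l}\|\nabla\mathcal X[\bar U]_{il}\|^2$ at most a constant times
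$$\frac{\operatorname{Lip}(\mathsf M)^2}{n^2}\sum_{i,j,l}\mathsf Q_{jl}^2w_{ijl}^2+\frac{\operatorname{Lip}(\mathsf Q)^2}{n^2}\sum_{i,j,l}\mathsf M_{ij}^2w_{ijl}^2\prec\frac1n.$$
The derivatives through $\mathsf M'$ and $\mathsf P$ are symmetric. By Proposition 1, $\|\mathcal X[\bar U]-\mathbb E\mathcal X[\bar U]\|\prec n^{-1/2}$.

*Step 3: the other terms.* Put $\mathcal T(Z)=\mathsf P\odot(BZB')$. It suffices to prove
$$\big\|\mathcal T(\mathsf Q\odot U)-\mathbb E\mathcal T\big((\mathbb E\mathsf Q)\odot\bar U\big)\big\|\prec\ell.\tag{14}$$
Indeed, applying (14) also to the constant matrix $\bar U$ and taking expectations gives the centering in the lemma.

We use the following facts. The matrices $B,B'$ have $\operatorname{Lip}\prec n^{-1/2}$, and $\mathbb EB$ has rows and columns of bounded $\ell_1$ norm. Consequently $\|B\|\prec1$ and $\|\mathring B'\|\prec1$.

(i) Let $Z=\mathbb E[\mathsf Q\odot U]$. Proposition 1(b) gives $\|\mathsf Q\odot U-Z\|\prec\ell$. By (3), $\|\mathcal T(\mathsf Q\odot U)-\mathcal T(Z)\|\prec\ell$.

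(ii) We show that $\mathcal T(Z)$ concentrates. The rows and columns of $Z$ have bounded $\ell_1$ norm, so $Z\,\mathbb EB'$ and $(\mathbb EB)Z\,\mathbb EB'$ have bounded $\|\cdot\|_{rc}$. The entries of $\mathring BZ\,\mathbb EB'$ are $\prec n^{-1/2}$ by Proposition 1(a), and $\|BZ\mathring B'\|\prec1$. Together these give $\|BZB'\|_{rc}\prec1$. The derivative through $\mathsf P$ therefore contributes $\prec n^{-1/2}$ to $v(\mathcal T(Z))$.

The derivative of $x^\top\mathcal T(Z)z$ through $B$ has norm at most $\operatorname{Lip}(B)\|Z\|\|D_x\mathsf PD_zB'\|_F$. For unit $x,z$,
$$\sum_l\|D_x\mathsf PD_{e_l}B'\|_F^2\le\|D_x\mathsf P\|_F^2\|B'\|_{rc}^2\prec1,\qquad\sum_i\|D_{e_i}\mathsf PD_zB'\|_F^2=\|\mathsf PD_zB'\|_F^2\prec1.$$
The derivative through $B'$ is symmetric. Proposition 1 gives $\|\mathcal T(Z)-\mathbb E\mathcal T(Z)\|\prec n^{-1/2}$.

(iii) It remains to bound $\mathbb E\mathcal T(Z_1)$, where $Z_1=Z-(\mathbb E\mathsf Q)\odot\bar U=\mathbb E[\mathring{\mathsf Q}\odot U]$. This matrix vanishes unless $\mathsf Q=\tilde C$, and then $\mathsf P=R$ is deterministic. Since $\|\mathring{\mathsf Q}\|_{\max}\prec n^{-1/2}$, we have $\operatorname{row}(Z_1)\prec n^{-1/2}$ and hence $\|Z_1\|_*\prec\sqrt n$. By (3) and Proposition 1(c),
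$$\|\mathbb E\mathcal T(Z_1)\|\lesssim\operatorname{row}\big((\mathbb EB)Z_1\big)\operatorname{col}(\mathbb EB')+\|\mathbb E[\mathring BZ_1\mathring B']\|\prec n^{-1/2}.$$
This proves (14). ∎

### A.5 PROOF OF THEOREM 1

**Lemma 7.** *Under the assumptions of Section A.3, $H+L+N\approx_{n^{-1/8}}H+L+W$, uniformly over deterministic symmetric $H$.*

*Proof. Interpolation.* Let $H_\theta=H+L+\sin\theta\,N+\cos\theta\,W$. Then $\operatorname{Lip}(H_\theta)\prec n^{-1/2}$, and Duhamel's formula gives $\operatorname{Lip}(e^{\mathrm i\tau H_\theta})\prec|\tau|n^{-1/2}$. By Proposition 1, each eigenvalue of $H_\theta$ fluctuates by $\prec n^{-1/2}$, and $u^\top e^{\mathrm i\tau H_\theta}u$ fluctuates by $\prec|\tau|n^{-1/2}$.

The Gaussian covariance identity reads
$$\operatorname{Cov}(\Phi_1,\Phi_2)=\int_0^1\mathbb E\langle\nabla\Phi_1(X^\rho),\nabla\Phi_2(X)\rangle\,d\rho.$$
The entries of $N$ are orthogonal to those of $L$. Hence $\int_0^1\mathbb E\Gamma_\rho[V]\,d\rho=\sin\theta\,\mathbb E[NVN]$ for deterministic $V$.

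Let $\mathcal S[V]=\sum_bW_bVW_b$. For unit $x$, (11) gives $\|\mathbb E[Wx(We_l)^\top]\|\lesssim1/n$. The squared Frobenius norms of these matrices thus sum over $l$ to $O(1)$, so $v(\mathcal S[U])\lesssim\operatorname{Lip}(U)$. Apply Proposition 1 and Lemmas 5 and 6 to the real and imaginary parts of $e^{\mathrm i\tau H_\theta}$. We obtain
$$\mathcal E_\tau:=\int_0^1\Gamma_\rho[e^{\mathrm i\tau H_\theta}]\,d\rho-\sin\theta\,\mathcal S[e^{\mathrm i\tau H_\theta}],\qquad\|\mathcal E_\tau\|\prec n^{-1/4}+|\tau|n^{-1/2}.\tag{15}$$
For a smooth $\Psi$ with bounded derivatives, the covariance identity and integration by parts in $W$ give
$$\frac d{d\theta}\mathbb E\Psi(H_\theta)=\cos\theta\;\mathbb E\Big[\int_0^1\sum_a\mathrm d^2\Psi\big[(\partial_aN)(X^\rho),\partial_aK\big]d\rho-\sin\theta\sum_b\mathrm d^2\Psi[W_b,W_b]\Big],\tag{16}$$
where $\mathrm d^2\Psi$ is evaluated at $H_\theta$.

*Spectral projections.* Take $\Psi(M)=u^\top e^{\mathrm i\tau M}u$. For symmetric $B,B'$,
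$$\mathrm d^2\Psi[B,B']=-2\tau^2\int_{t_0+t_1+t_2=1,\ t_k\ge0}u^\top e^{\mathrm it_0\tau M}Be^{\mathrm it_1\tau M}B'e^{\mathrm it_2\tau M}u\;dt_0\,dt_1.$$
By (15), the derivative (16) is $\prec\tau^2(n^{-1/4}+|\tau|n^{-1/2})$. With concentration and polarization, this proves the second part of (2) for $|\tau|\le n^{1/8}$. For larger $|\tau|$ it is trivial.

*Smoothed counts.* Fix $\gamma\in(0,1/8)$ and put $\eta=n^{-1/8+\gamma}$. Let $x_j=x_0+j\eta$. Rescale and translate a fixed smooth increasing step to obtain $\phi_j$, equal to $0$ below $x_j$ and to $1$ above $x_{j+1}$. Put $\nu_j(\theta)=\mathbb E\operatorname{tr}\phi_j(H_\theta)$.

Let $\varphi=\phi_j'$ and $\chi=\phi_{j-1}-\phi_{j+1}$. Then $\varphi=\varphi\chi$ and $0\le\varphi\lesssim\chi/\eta$. For $\Psi=\operatorname{tr}\phi_j$, the product rule and transposition give
$$\mathrm d^2\Psi[B,B']=\operatorname{tr}\big(B\,\mathrm d\varphi[B']\,\chi(H_\theta)\big)+\operatorname{tr}\big(B\,\mathrm d\chi[B']\,\varphi(H_\theta)\big).$$
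Here
$$\mathrm d\varphi[B']=\int\mathrm i\tau\hat\varphi(\tau)\int_0^1e^{\mathrm it\tau H_\theta}B'e^{\mathrm i(1-t)\tau H_\theta}\,dt\,d\tau,$$
and likewise for $\chi$. Thus (16) yields $|\nu_j'|\le\mathbb E[\Xi\operatorname{tr}\chi(H_\theta)]$, where
$$\Xi=\int|\tau|\big(|\hat\varphi|+C\eta^{-1}|\hat\chi|\big)\int_0^1\|\mathcal E_{t\tau}\|\,dt\,d\tau\prec\eta^{-2}n^{-1/4}+\eta^{-3}n^{-1/2}\lesssim n^{-2\gamma}.$$
Split according to whether $\Xi\le n^{-\gamma}$, and use $\operatorname{tr}\chi\le p$ on the complement. For large $n$, this gives
$$|\nu_j'|\le n^{-\gamma}(\nu_{j-1}-\nu_{j+1})+1/n.\tag{17}$$

*Individual eigenvalues.* Let $k=\lceil2/\gamma\rceil$. Suppose that $\mathbb E\lambda_i(H_0)$ and $\mathbb E\lambda_i(H_{\pi/2})$ differ by more than $(2k+3)\eta$. Place $x_{-k},\dots,x_{k+1}$ between these two numbers, at distance at least $\eta$ from both.

By concentration, for $|j|\le k$ the function $\nu_j$ is at least $i-1/4$ at one endpoint and at most $i-3/4$ at the other. Its range therefore contains $i-1/2$, and its oscillation $o_j$ lies in $[1/2,p]$. In particular, $\nu_{j-1}-\nu_{j+1}\le o_{j-1}+o_{j+1}$ for $|j|<k$. Integrating (17) gives
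$$o_j\le4n^{-\gamma}(o_{j-1}+o_{j+1}),\qquad|j|<k.$$
Iterating yields $1/2\le o_0\le(8n^{-\gamma})^kp$, which is false for large $n$. Since $\gamma$ is arbitrary and the eigenvalues concentrate, the first part of (2) follows. ∎

*Proof of Theorem 1.* Return to the general kernels of Section A.1. Let $F^\varepsilon$ and $\mathbf A^\varepsilon$ correspond to the kernels $g_{ij}^\varepsilon$ off the diagonal and $0$ on it.

The diagonal entries of $\mathring F$ are $\prec n^{-1/2}$, so Lemma 3 gives $\|\mathring F-\mathring F^\varepsilon\|\prec\sqrt\varepsilon$. By Parseval's identity and (5), $|\mathbf A-\mathbf A^\varepsilon|\lesssim\sqrt\varepsilon$. By (4), the smoothed kernels satisfy the assumptions of Section A.3 after division by $C\varepsilon^{-3}$. Lemmas 4 and 7 then give
$$H+F\ \approx_{\sqrt\varepsilon}\ H+\mathbb EF+\mathring F^\varepsilon\ \approx_{\varepsilon^{-3}n^{-1/8}}\ H+\mathbb EF+L(\mathbf A^\varepsilon)+W(\mathbf A^\varepsilon).$$
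By Lemmas 1 and 2, the last matrix differs from $H+\tilde F$ by $\prec\sqrt\varepsilon$ in norm. The choice $\varepsilon=n^{-1/28}$ makes both precisions equal to $n^{-1/56}$. Undoing the normalization restores the factor $\kappa$. ∎

### A.6 PROOFS OF COROLLARY 1 AND THEOREM 2

*Proof of Corollary 1.* Put $t_{ij}=\min(1,\sqrt n|\Sigma_{ij}|+|d_id_j-1|)$. We have
$$\sum_{m\ge1}([A_m]_{ij}-a_m)^2=\operatorname{Var}\big(g(\sqrt n\Sigma_{ij}+d_id_j\xi)-g(\xi)\big)\lesssim t_{ij}^{2/3}.$$
This is immediate if $t_{ij}\in\{0,1\}$. Otherwise (4) and (5) give the bound $C(\varepsilon+t_{ij}^2/\varepsilon^2)$, and we take $\varepsilon=t_{ij}^{2/3}$.

By assumption, $n^{-1}\sum_jt_{ij}^2\lesssim n^{-\delta}$. Hölder's inequality shows that the two coefficient sequences differ by $O(n^{-\delta/6})$ in $|\cdot|$. Apply Lemma 1. ∎

*Proof of Theorem 2. Step 1: reduction.* We may assume $\delta\le1/2$. Then $P_{ii}+\sum_jP_{ij}^2\lesssim n^{-2\delta}$, so Corollary 1 applies, with $a_2=0$. Take $H=-\operatorname{diag}(A_0)/\sqrt n$, for which $\|H+F-F_0\|\prec n^{-1/2}$. Each of the following replacements costs $\prec n^{-2\delta}$ in norm.

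- Replace $\Delta$ by $\hat C-\Sigma$, using $|d_i-1|\lesssim n^{-2\delta}$.
- Replace the last term of (8) by $\sum_{m\ge2}a_mG_m=\sqrt b\,G$, where $G$ is GOE. Row sums give $\sup_{m\ge2}\|R_m-I\|\lesssim n^{-2\delta}$, so the difference has $\operatorname{Lip}\lesssim n^{-1/2-2\delta}$.
- Replace $H+A_0/\sqrt n$ by $\bar f(P)$. The function $\psi(\mu,\sigma)=\mathbb Eg(\mu+\sigma\xi)$ is odd in $\mu$, so $|\psi|+|\partial_\sigma\psi|\lesssim|\mu|$ near $\sigma=1$. The off-diagonal errors are therefore $O(n^{-2\delta}|P_{ij}|)$ and the diagonal ones are $O(n^{-2\delta})$.

The last estimate also gives $\|T\|_F\lesssim1$. Let $T'$ keep the $\lceil n^{1/10}\rceil$ eigenvalues of $T$ of largest modulus, so that $\|T-T'\|\lesssim n^{-1/20}$. Then $F_0$ is spectrally equivalent, at a polynomially small precision, to
$$Z=T'+a(\hat C-I)+\sqrt b\,G.$$

*Step 2: the null model.* For $\Sigma=I$ and an odd $C^1$ kernel with bounded derivative and $a\ge0$, the spectral law of $F_0$ converges to the law (9) and $\lambda_1(F_0)\to\lambda_+$ (Fan & Montanari, 2019, Theorem 1.1 and Corollary 1.5). The kernel $ax+t(\sin x-e^{-1/2}x)$ has parameters $(a,b)$ for a suitable $t$. By Step 1, both limits therefore hold in probability for $a(XX^\top/n-I)+\sqrt b\,G$.

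*Step 3: the Schur complement.* Let $E$ be spanned by $u$ and the ranges of $T'$ and $P$, so that $\dim E=O(n^{1/10})$. Write $Z$ in blocks along $E\oplus E^\perp$. By rotation invariance of $X$ and $G$, the block $Z_{22}$ is a null model, and
$$Z_{11}=T'+aP+o_{\mathbb P}(1),\qquad Z_{21}=\frac anX_2X_1^\top(I+P)^{1/2}+\sqrt b\,G_{21}.$$
For $\operatorname{Re}z>\lambda_+$, put $\mathcal G=(Z_{22}-z)^{-1}$ and $t_n=a^2n^{-2}\operatorname{tr}(X_2X_2^\top\mathcal G)$. Condition on $(X_2,G_{22})$. Each entry of $Z_{12}\mathcal GZ_{21}$ is then a Gaussian quadratic form with standard deviation $O_{\mathbb P}(n^{-1/2})$. Hence, in norm,
$$\mathcal M(z):=Z_{11}-z-Z_{12}\mathcal GZ_{21}=T'+(a-t_n)P-(z+t_n+bcs)I+o_{\mathbb P}(1).$$

To identify $t_n$, repeat this computation with $P=T'=0$ and the same $Z_{22}$. In that case $\mathcal M^{-1}$ is a block of the null resolvent. It has bounded norm, and its first diagonal entry tends to $s$ by rotation invariance. Thus $z+t_n+bcs\to-1/s$, and (9) gives $a-t_n\to a/(1+acs)$.

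Extend $\mathcal M$ by $I/s$ on $E^\perp$. We have shown that $\|\mathcal M(z)-M(z)\|\to0$ in probability. With probability tending to one, these functions are analytic and bounded on any given compact subset of $\{\operatorname{Re}z>\lambda_+\}$. The convergence is therefore locally uniform and extends to derivatives.

*Step 4: eigenvalues and eigenvectors.* For real $z>\max(\lambda_+,\lambda_1(Z_{22}))$, the number of eigenvalues of $Z$ above $z$ equals the number of positive eigenvalues of $\mathcal M(z)$. The $z_i$ are bounded, $M'\preceq-I$, and $\lambda_i(Z)\ge\lambda_i(Z_{22})\to\lambda_+$. It follows that $\lambda_i(Z)-z_i\to0$.

Under the separation hypothesis, $z_i$ stays away from $\lambda_+$. Since $M'\preceq-I$, zero is a simple eigenvalue of $M(z_i)$, uniformly separated from the others. The $i$-th unit eigenvector of $Z$ has the form $(x,-\mathcal GZ_{21}x)$, where, at $z=\lambda_i(Z)$,
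$$\mathcal M(z)x=0,\qquad-x^\top\mathcal M'(z)x=1.$$
Hence $x=\pm w/|w^\top M'(z_i)w|^{1/2}+o_{\mathbb P}(1)$. As $u\in E$, this gives the overlap formula for $Z$.

Both conclusions transfer to $F_0$ by (2), using for the overlaps a smooth bump of fixed small width centered at $z_i$. ∎
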